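# Exact MAML Provably Forgets Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task linear representation learning, the known guarantee for ANIL holds from a constant distance to the shared $k$-dimensional subspace. The known guarantee for MAML requires a distance that shrinks with $k$. We prove that this gap is real and determine its size. We construct a centered, perfectly diverse set of tasks on which Exact MAML starts close to the subspace, approaches it to within $\exp(-k^{1/3}/2)$, and then forgets it. The iterates converge to a global minimizer of the MAML objective whose first layer has no component in the subspace. ANIL, first-order ANIL and first-order MAML all succeed from the same initialization. For inner step size $\alpha$ and task scale $L_*$ with $\alpha L_*\le k^{-2/3}$, forgetting begins at initial distance of order $(k\alpha L_*)^{-1/2}$. A matching convergence theorem shows that this threshold is sharp up to constants. Forgetting also occurs for isotropic Gaussian tasks.

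## 1 Introduction

A meta-learner can adapt quickly by storing features that its tasks share, or by choosing weights from which a gradient step builds the features it needs. Raghu et al. (2020) call these strategies *feature reuse* and *rapid learning*. Their experiments suggest that MAML (Finn et al., 2017) mostly follows the first. This led them to ANIL, which adapts only the last layer.

Collins et al. (2022) gave this view a theoretical basis. For linear regression tasks whose solutions span a $k$-dimensional subspace, they established exponential convergence to the subspace for both algorithms. The two guarantees have very different hypotheses. ANIL may use $\alpha L_*=O(1)$ and start at a constant distance. Even on perfectly diverse tasks, $T$ iterations of MAML require $\alpha L_*=O(k^{-2/3}T^{-1/4})$ and an initial distance $O(k^{-3/4})$. Their evidence that a warm start is necessary is a simulation with low task diversity. This leaves the following question:

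> *Does MAML need a warm start that depends on the dimension, even when the tasks are perfectly diverse? If so, how accurate must it be?*

**Main contributions.** We answer both parts in the infinite-sample setting of their MAML theorems.

- **Forgetting (Theorem 1).** From distance of order $(k\alpha L_*)^{-1/2}$, which can be as small as $O(k^{-1/6})$, Exact MAML can learn the subspace and then lose it. The example uses the initialization prescribed by Collins et al. and persists on an open set of initial points. The other three algorithms they study succeed on it, so the second-order terms of MAML cause the failure.
- **Gaussian tasks (Theorem 2).** With a small nonzero initial head, the same happens for isotropic Gaussian tasks, at a distance larger by a factor $(\log k)^{1/4}$.
- **A matching guarantee (Theorem 3).** For well-conditioned tasks with moderate mean, Exact MAML converges exponentially fast from distance $c(k\alpha L_*)^{-1/2}$. The step size does not depend on $T$.

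Thus the requirement $O(k^{-3/4})$ can be relaxed considerably, but it cannot be removed. Among step sizes with $\alpha L_*\le k^{-2/3}$, a constant-radius guarantee for Exact MAML holds exactly when $\alpha L_*=O(1/k)$.

**Related work.** The closest work is Collins et al. (2022). We use their model, their factorization of the post-adaptation residual, and their idea of tracking the head and the normalization error of the representation together. Arnold et al. (2021) observed that the MAML objective of the scalar model $x\mapsto abx$ has minima on both coordinate axes. The featureless minimizers below are the higher-dimensional form of one of these pairs. Our contribution is to show that training reaches them from a good representation, and to find when. To our knowledge, this is the first proof that Exact MAML fails under hypotheses that make ANIL recover the subspace. Appendix A discusses further work.

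**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\mathbb E$ denotes the average over the current tasks, and $\|f\|_{L^2}^2=\mathbb E\|f\|^2$. We write $f\lesssim g$ for $f=O(g)$.

## 2 Problem Formulation

Let $B_*\in\mathbb R^{d\times k}$ have orthonormal columns. A task with head $w_*\in\mathbb R^k$ is a linear regression problem with isotropic inputs and regressor $B_*w_*$. The learner has a representation $B\in\mathbb R^{d\times k}$ and a head $w\in\mathbb R^k$. Up to an additive noise constant, its population loss on the task is $\frac12\|Bw-B_*w_*\|^2$. Both loops of every algorithm use population losses.

**Definition 1 (Principal angle distance).** For $B$ of rank $k$,
$$\operatorname{dist}(B,B_*)=\max_{q\ne0}\frac{\|(I-B_*B_*^\top)Bq\|}{\|Bq\|}.$$

We write $\operatorname{dist}_t=\operatorname{dist}(B_t,B_*)$. We choose coordinates in which $B_*=\binom{I_k}{0}$, and split $B=\binom XZ$ with $X=B_*^\top B$.

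## 3 Algorithms

At each iteration the learner receives a batch of tasks. **Exact MAML** adapts both layers to each task by one gradient step of size $\alpha$. It then takes a gradient step of size $\beta$ on the average post-adaptation loss. **ANIL** does the same but adapts only the head. The first-order variants **FO-MAML** and **FO-ANIL** use the gradients at the adapted parameters, without differentiating through the adaptation.

In this section and in the proofs we use normalized units. We replace $(B,w)$ by $(\sqrt\alpha B,\sqrt\alpha w)$ and put
$$\theta=\alpha B_*w_*,\qquad \varepsilon=\alpha L_*,\qquad \tau=\beta/\alpha,$$
where $L_*$ is the task scale of Assumption 1 below. The inner step size becomes $1$ and the outer step size becomes $\tau$. Define
$$u=Bw,\quad r=u-\theta,\quad \Delta=I-B^\top B,\quad g=1-w^\top\Delta w,\quad A=gI-BB^\top .$$
The adapted parameters are $w_+=w-B^\top r$ and $B_+=B-rw^\top$. With $s=w^\top w_+=1-g+u^\top\theta$, the residual $v=B_+w_+-\theta$ is
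$$v=\big((1-s)I-BB^\top\big)r=Au-(A+uu^\top)\theta+(u^\top\theta)\theta. \tag{1}$$
Exact MAML is gradient descent with step $\tau$ on $F=\frac12\mathbb E\|v\|^2$.

### 3.1 Role of Adapting the Representation

The objective vanishes when $w=0$ and $BB^\top=B_*B_*^\top$. It also vanishes on the *featureless set*
$$\mathcal M=\{(B,w):\ B_*^\top B=0,\ Bw=0,\ \|w\|=1\}.$$
At a point of $\mathcal M$, the inner step writes the task into the first layer. Nothing about the subspace needs to be stored.

The initialization of Collins et al. has $w=0$ and $\Delta=0$, which is far from $\mathcal M$. At such a point, however,
$$-\nabla_wF=\mathbb E\big[B^\top\theta\,\|(I-BB^\top)\theta\|^2\big].$$
This force collects the errors of all $k$ directions. At distance $\delta$ it can have size $k\varepsilon^3\delta^2$. It acts until the subspace is learned, which takes about $1/(\tau\varepsilon^2)$ iterations. The head can therefore travel a distance of order $k\varepsilon\delta^2$. This suggests that the behavior changes when $k\varepsilon\delta^2$ is of order one, as we now prove.

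## 4 Main Results

This section uses the original units. We recall two assumptions of Collins et al., imposed on every batch.

**Assumption 1 (Task diversity).** $\mu_*^2I\preceq\mathbb E[w_*w_*^\top]\preceq L_*^2I$ with $\mu_*>0$. We set $\kappa_*=L_*/\mu_*$.

**Assumption 2 (Task incoherence).** Every head satisfies $\|w_*\|\le c_*\sqrt k\,L_*$.

Let $K=k-1$, and let $e_0,\dots,e_K$ be the standard basis of $\mathbb R^k$. Our example uses the same $4K$ heads at every iteration:
$$w_*=L_*\Big(\sigma e_0+\sigma'\sqrt{K(1+\sigma/2)}\;e_j\Big),\qquad \sigma,\sigma'\in\{\pm1\},\quad 1\le j\le K. \tag{2}$$
They have mean zero and second moment $L_*^2I$. Both assumptions hold, with $\kappa_*=1$ and $c_*=2$.

**Definition 2 (Forgetting).** Exact MAML *forgets from* a point if the point has an open neighborhood $\mathcal U$ and there is $\beta_0>0$ such that, for all $(B_0,w_0)\in\mathcal U$ and $0<\beta\le\beta_0$:

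1. Some iterate satisfies $\operatorname{dist}_t\le\exp(-k^{1/3}/2)$.
2. The iterates converge to a global minimizer of the MAML objective with $B_*^\top B_\infty=0$ and $\alpha\|w_\infty\|^2=1$.
3. If $Z_0$ has rank $k$, then $\limsup_{t\to\infty}\operatorname{dist}_t=1$.

For $d\ge2k$, the rank condition holds on an open dense set.

**Theorem 1.** There is an absolute constant $C$ with the following property. Suppose that $d\ge2k$, $\alpha L_*\le k^{-2/3}$, and
$$\frac{C}{k\alpha L_*}\le\delta^2\le\frac1C .$$
On the tasks (2), Exact MAML forgets from a point with $w_0=0$, $\alpha B_0^\top B_0=I$, $\operatorname{rank}Z_0=k$ and $\operatorname{dist}_0=\delta$.

The other three algorithms succeed from this point. Theorem 1 of Collins et al. applies under Assumption 1 when $w_0=0$, $\alpha B_0^\top B_0=I$, $\alpha<1/L_*$, $\operatorname{dist}_0^2<0.9$, and $\beta$ is small enough. For ANIL and FO-ANIL it gives
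$$\operatorname{dist}_t\le\big(1-\tfrac12\beta\alpha(0.9-\operatorname{dist}_0^2)\mu_*^2\big)^{t-1}.$$
FO-MAML has the same iterates as FO-ANIL here. Indeed, when $w=0$ its inner step leaves $B$ unchanged, and its head update is linear in $\mathbb Ew_*=0$.

The third moments of (2) serve to move the head away from zero. A small initial head can play the same role.

**Theorem 2.** Let the outer loop average over $w_*\sim\mathcal N(0,L_*^2I)$, or over $w_*$ uniform on $\{\pm L_*\}^k$. Assume the conditions of Theorem 1, and also $\delta^2\ge C\sqrt{\log k}/(k\alpha L_*)$. Then Exact MAML forgets from a point with $\|w_0\|=\sqrt\alpha L_*$, $\alpha B_0^\top B_0=I$, $\operatorname{rank}Z_0=k$ and $\operatorname{dist}_0=\delta$.

### 4.1 A matching guarantee

**Theorem 3.** Consider any sequence of batches satisfying Assumptions 1 and 2 and $\|\mathbb Ew_*\|\le\mu_*/2$. There is $c>0$, depending only on $\kappa_*$ and $c_*$, with the following property. Suppose that $\alpha L_*\le c/\sqrt k$, $\beta\le c\alpha$, $\alpha\|w_0\|^2\le c$, $\|I-\alpha B_0^\top B_0\|_F\le c$, and
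$$\operatorname{dist}_0^2\le\min\Big\{0.9,\ \frac{c}{k\alpha L_*}\Big\}.$$
Then Exact MAML satisfies, for all $t\ge0$,
$$\operatorname{dist}_t\le5\operatorname{dist}_0\,\exp(-\beta\alpha\mu_*^2t/4).$$

The tasks (2) belong to the class covered by Theorem 3. Fix $\kappa_*\ge1$ and $c_*\ge2$, and let $k$ be large, $d\ge 2k$ and $\alpha L_*\le k^{-2/3}$. Over this class, the largest initial distance that guarantees recovery from the initialization of Collins et al. is therefore
$$\Theta\big(\min\{1,(k\alpha L_*)^{-1/2}\}\big).$$
In particular, the radius is $\Theta(k^{-1/6})$ at $\alpha L_*=k^{-2/3}$.

## 5 Proof sketch

### 5.1 Theorems 1 and 2

Symmetry reduces the gradient flow to four variables. These are the head $w$, the length $b$ of the column that the head multiplies, and the components $a$ and $z$ of each other column inside and outside the subspace. The flow has three stages.

**The head grows.** The force of Section 3.1 brings $w$ close to $1$ while $a$ and $z$ barely move. Shortening the first column then compensates for the error in all the other columns, so $b$ drops below $1$.

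**The subspace is learned.** The variable $z$ decays exponentially, but $b$ does not return to $1$. At the end of this stage $w>b$, and the loss is below its minimum on the diagonal $w=|b|$.

**The subspace is forgotten.** The flow can no longer cross the diagonal, and every critical point left on its side lies in $\mathcal M$.

The Łojasiewicz inequality extends this conclusion to gradient descent from nearby initial points, which need not be symmetric.

### 5.2 Theorem 3

We use one potential that combines $\|w\|^2$, $\|\Delta\|_F^2$ and $k\varepsilon\|ZX^{-1}\|^2$. The last term bounds how much farther the unlearned part of the subspace can push the head. Its decrease pays for the growth of the other two terms, so the potential stays small.

## 6 Conclusion

Adapting the representation gives MAML global minimizers that store no features. Second-order training can select them even when the tasks are perfectly diverse and the initial representation is accurate. The quantity $k\alpha L_*\operatorname{dist}_0^2$ determines when this is possible.

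Our failure results use population losses, a fixed task average and a sufficiently small outer step. We do not estimate $\beta_0$ or the size of $\mathcal U$. We also do not determine the effect of finite inner samples or the optimal dependence on $\kappa_*$.

## References

- P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 2005.
- S. Arnold, S. Iqbal and F. Sha. When MAML can adapt fast and how to assist when it cannot. *AISTATS*, 2021.
- L. Collins, A. Mokhtari, S. Oh and S. Shakkottai. MAML and ANIL provably learn representations. *ICML*, 2022.
- A. Fallah, A. Mokhtari and A. Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. *AISTATS*, 2020.
- C. Finn, P. Abbeel and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.
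- C.-H. Kao, W.-C. Chiu and P.-Y. Chen. MAML is a noisy contrastive learner in classification. *ICLR*, 2022.
- A. Raghu, M. Raghu, S. Bengio and O. Vinyals. Rapid learning or feature reuse? Towards understanding the effectiveness of MAML. *ICLR*, 2020.
- N. Saunshi, Y. Zhang, M. Khodak and S. Arora. A sample complexity separation between non-convex and convex meta-learning. *ICML*, 2020.
- O. K. Yüksel, E. Boursier and N. Flammarion. First-order ANIL provably learns representations despite overparametrization. *ICLR*, 2024.

## Appendix A. Additional Related Work

**Representation learning guarantees.** Saunshi et al. (2020) analyze Reptile with a one-dimensional shared subspace. Yüksel et al. (2024) prove that FO-ANIL learns the subspace with finitely many shots, excess width and no warm start, given infinitely many isotropic tasks. Neither result concerns Exact MAML.

**First-order and second-order updates.** Fallah et al. (2020) show that the bias of FO-MAML can keep it from reaching stationary points of the MAML objective. Collins et al. likewise need an extra condition on the task mean for FO-MAML. Theorem 1 gives a separation in the opposite direction.

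**The size of the head.** Kao et al. (2022) report gains from resetting the head to zero. Our example identifies one failure that a growing head can cause.

## Appendix B. General Lemmas

**Lemma 1 (Gradients).** Let $h=(I-ww^\top)w_+$ and $p=B^\top v-(r^\top v)w$. Then
$$\nabla_wF=\mathbb E[\Delta p-sB^\top v-(r^\top v)w_+],\qquad \nabla_BF=\mathbb E[vh^\top-rp^\top-Bpw^\top].$$
One step of Exact MAML gives
$$X_{t+1}=X_t(I-\tau M_t)+\tau J_t,\qquad Z_{t+1}=Z_t(I-\tau M_t), \tag{3}$$
where $M=\mathbb E[hh^\top-wp^\top-pw^\top]$ is symmetric and $J=B_*^\top\mathbb E[\theta((1-s)h-p)^\top]$.

*Proof.* Note that $v=Bh-(1-s)\theta$ and $p=B_+^\top v$. Varying $B$ gives
$$dv=(dB)h-B_+\big((dB)^\top r+B^\top(dB)w\big).$$
Varying $w$ gives $dv=B_+\Delta\,dw-sB\,dw-r\,w_+^\top dw$. Taking inner products with $v$ yields the gradients. Substituting $v=Bh-(1-s)\theta$ and $r=Bw-\theta$ gives $\nabla_BF=BM-B_*J$. ∎

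In the rest of this appendix, the tasks follow one of the three distributions in Theorems 1 and 2. Constants may depend on that distribution and on the dimensions.

**Lemma 2 (Zeros of the objective).** We have
$$\|Xw\|+\|Au\|+\|(A+uu^\top)B_*\|\lesssim\sqrt F. \tag{4}$$
If $F=0$, then $w=0$ or $(B,w)\in\mathcal M$.

*Proof.* Identify $\operatorname{col}(B_*)$ with $\mathbb R^k$. We claim that $(q^\top\theta)\theta$ is almost surely an affine function of $\theta$ only when $q=0$.

For Gaussian or uniform-sign tasks, its $j$th coordinate contains $q_i\theta_i\theta_j$ for $i\ne j$. This monomial is orthogonal to the other monomials and to all affine functions, so $q_i=0$.

For the tasks (2), fix $j\ge1$. The $j$th coordinate vanishes on the tasks with other indices, whose affine hull is $\{\theta_j=0\}$. If it is affine, it is therefore a multiple of $\theta_j$. Then $q^\top\theta$ is constant on the four tasks with index $j$, which forces $q_0=q_j=0$.

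The tasks also have nonsingular covariance. Hence the linear map sending $(q',T,q)$ to the function $q'-T\theta+(q^\top\theta)\theta\in L^2$ is injective. Its domain is finite dimensional, so (1) gives (4).

If $F=0$, then $Xw=0$, $Au=0$ and $BB^\top B_*=gB_*$. If $g\ne0$, then $X$ is invertible and $w=0$. If $g=0$, then $X=0$ and $BB^\top u=0$. Since $u\in\operatorname{col}(B)$, we get $u=0$, and $g=0$ then gives $\|w\|=1$. ∎

The next lemma is a standard argument; see Absil et al. (2005). It uses the Łojasiewicz inequality: near a zero of a nonnegative analytic function $F$, there are $c>0$ and $\vartheta\in(0,1)$ with $\|\nabla F\|\ge cF^\vartheta$.

**Lemma 3 (Capture).** Every point of $\mathcal M$ has a neighborhood with the following property. For all sufficiently small $\tau$, gradient descent from this neighborhood stays in a fixed ball, satisfies $\sum_t\|\nabla F_t\|<\infty$, and converges to a point of $\mathcal M$.

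*Proof.* Take a closed ball around the point, of radius less than $1/2$, on which the inequality holds. For small $\tau$, a step from this ball satisfies $F_{t+1}\le F_t-\frac\tau2\|\nabla F_t\|^2$. By concavity,
$$F_t^{1-\vartheta}-F_{t+1}^{1-\vartheta}\ge\tfrac12c(1-\vartheta)\,\tau\|\nabla F_t\|.$$
The path length up to any exit is thus $O(F_0^{1-\vartheta})$, uniformly in $\tau$. A trajectory starting close enough to the center never exits, and it converges to a zero of $F$. This zero has $w\ne0$, so Lemma 2 places it in $\mathcal M$. ∎

Convergence to $\mathcal M$ does not immediately determine the principal angle, because $B_t$ may tend to zero.

**Lemma 4 (The angle returns).** Suppose that gradient descent converges to a point of $\mathcal M$, that $\sum_t\|\nabla F_t\|<\infty$, and that every $Z_t$ has rank $k$. Then $\limsup_t\operatorname{dist}_t=1$.

*Proof.* Suppose not. Then $\|B_tq\|\lesssim\|X_tq\|$ for all $q$ and all large $t$, so $B_t\to0$. We work at such times and drop the index.

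By (4), both $\|u\|$ and $\|gI-XX^\top\|$ are $O(\sqrt F)$. Since $\sigma_{\min}(X)\le\|Xw\|/\|w\|$, we also have $|g|\lesssim\sqrt F$. With $\gamma=1-\|w\|^2=g-\|u\|^2$, it follows that
$$\|u\|+|\gamma|+\|B\|^2\lesssim\sqrt F. \tag{5}$$

Write $B=\bar B+uw^\top/\|w\|^2$, so that $\bar Bw=0$. Equation (1) becomes
$$v=\Big((\gamma-u^\top\theta+\|u\|^2)I-\bar B\bar B^\top-\frac{uu^\top}{1-\gamma}\Big)(u-\theta).$$
Keep the direction of $w$ fixed and move along the curve $(\lambda\bar B,\lambda^2u,\lambda^2\gamma)$. At $\lambda=1$ its speed in parameter space is $O(F^{1/4})$. Up to second-order terms, $v$ is linear in $(\gamma,u,\bar B\bar B^\top)$. So (5) gives $dv/d\lambda=2v+O(F)$ in $L^2$, and $dF/d\lambda=4F+O(F^{3/2})$. Therefore
$$F^{3/4}\lesssim\|\nabla F\|. \tag{6}$$

Lemma 1 gives $\nabla_wF=2\mathbb Ep+O(\|B\|\sqrt F)$. By (5) and (6), $\|\mathbb Ep\|\lesssim\|\nabla F\|$. Moreover,
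$$h=\gamma w-(I-ww^\top)B^\top r=O(F^{1/4}),\qquad w^\top h=\gamma s=O(\sqrt F)$$
in $L^2$. If $\bar h$ is the projection of $h$ onto $w^\perp$, then $M=\mathbb E[\bar h\bar h^\top]+O(\|\nabla F\|)$. For large $t$ we conclude that
$$\|M_tw_t\|\lesssim\|\nabla F_t\|,\qquad \|I-\tau M_t\|\le1+O(\|\nabla F_t\|).$$

Fix a large $t_0$. Since $Z_{t_0}^\top$ is surjective, there is $q$ with $Z_{t_0}^\top q=w_{t_0}$. Put $d_t=Z_t^\top q-w_t$. By (3),
$$d_{t+1}=(I-\tau M_t)d_t-\tau M_tw_t-(w_{t+1}-w_t),\qquad d_{t_0}=0.$$
If $t_0$ is large enough, summability of the gradients gives $\|d_t\|\le1/2$ for all $t\ge t_0$. This contradicts $Z_t\to0$ and $\|w_t\|\to1$. ∎

## Appendix C. Forgetting

### C.1 The reduced flow

Put $N=K\varepsilon^2$ and $\Lambda=K\varepsilon\delta^2$. In Sections C.1–C.4, implicit constants are absolute. The symbols $o(\cdot)$ and $\ll$ refer to the limit $C\to\infty$, uniformly over the parameters allowed in the theorems.

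We have $\Lambda\ge C/2$, $k\ge C^2$, $N\delta^2=\Lambda\varepsilon$, and $N/\delta^2=K^2\varepsilon^3/\Lambda\le1/\Lambda$. Thus
$$\varepsilon\ll N\delta^2,\qquad N\ll\delta^2\ll1. \tag{7}$$

Consider parameters of the form
$$X=\operatorname{diag}(b,a,\dots,a),\qquad Z=\operatorname{diag}(0,z,\dots,z),\qquad \text{head }we_0,$$
where $Z$ is padded with zero rows. Here $w$ and $u=bw$ are scalars.

The objective is invariant under signed permutations of the indices $1,\dots,K$, acting together on the hidden units and on the corresponding rows of $X$ and $Z$. It is also invariant under sign changes of the remaining rows of $Z$. The parameters above form the fixed space of these symmetries. Gradient flow preserves this space and restricts to gradient flow for the metric $db^2+dw^2+K(da^2+dz^2)$.

Set
$$x=1-b^2,\quad y=1-w^2,\quad P=xy,\quad U=u^2,\quad D=1-a^2.$$
By (1), the zeroth coordinate of $v$ is $(P-u\theta_0)(u-\theta_0)$. Its two coordinates with index $j\ge1$ have total squared norm
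$$\theta_j^2\big[(D-w^2x-u\theta_0)^2+a^2z^2\big].$$
Averaging gives
$$F=H(P,U)+\tfrac N2(R^2+a^2z^2),\qquad R=D-w^2x-\tfrac12\zeta\varepsilon u,$$
$$2H=U(P+\varepsilon^2)^2+\varepsilon^2(P+U)^2+\chi N\varepsilon^2U .$$
Here $(\zeta,\chi)$ equals $(1,3/4)$ for the tasks (2), $(0,1)$ for uniform signs, and $(0,1+2/K)$ for Gaussian tasks. The partial derivatives of $H$ satisfy
$$H_P=(U+\varepsilon^2)P+2\varepsilon^2U,\qquad H_U=\tfrac12(P+\varepsilon^2)^2+\varepsilon^2(P+U)+\tfrac\chi2N\varepsilon^2\ge\tfrac14K\varepsilon^4 .$$
The last bound follows by minimizing over $P$. The flow is
$$\begin{aligned}
\dot b&=2byH_P-2bw^2H_U-NR(2bw^2-\tfrac12\zeta\varepsilon w), &\qquad \dot a&=-\varepsilon^2a(z^2-2R),\\
\dot w&=2wxH_P-2b^2wH_U+NR(2wx+\tfrac12\zeta\varepsilon b), & \dot z&=-\varepsilon^2a^2z .
\end{aligned} \tag{8}$$
For bounded $b$ and $w$, it follows that
$$\dot x=-4b^2(U+\varepsilon^2)xy^2+2UP^2+NR(4U-\zeta\varepsilon u)+O(\varepsilon^2U), \tag{9}$$
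$$\dot w=b^2wx^2y(2w^2-y)+NR(2wx+\tfrac12\zeta\varepsilon b)+O(\varepsilon^2w). \tag{10}$$

We start at $b=1$, $a=\sqrt{1-\delta^2}$ and $z=\delta$. We take $w=0$ if $\zeta=1$, and $w=\varepsilon$ if $\zeta=0$. In Sections C.2–C.4, $t$ is continuous time.

### C.2 The head grows

Let $G=\frac12(UP^2+NR^2)$.

**Lemma 5.** There is a time $t_1$ at which $b$ and $w$ are $1+o(1)$, both $D$ and $z^2$ are $(1+o(1))\delta^2$, and $G\le(\frac14+o(1))N\delta^4$.

*Proof.* Put $T_1=C^{-1/2}\varepsilon^{-2}$. Follow the flow while
$$t\le T_1,\qquad -\varepsilon^{3/2}\le x\le\delta^2/2,\qquad y\ge-\sqrt N/2.$$
We show that the first boundary reached is $x=\delta^2/2$.

While $0\le D\le2\delta^2$, the derivatives of $D$ and $z^2$ are $O(\varepsilon^2\delta^2)$. Both quantities therefore remain $(1+o(1))\delta^2$, and
$$R=\delta^2-w^2x+o(\delta^2),\qquad \delta^2/3\le R\le(1+o(1))\delta^2.$$
Equation (10) shows that $w>0$ at all positive times.

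*Step 1: a lower bound on $\dot w$ before $w$ reaches $1$.* Suppose that $x\ge0$ and $xy^2\le1.2N\delta^2$. If $y\le2/3$, the first term of (10) is nonnegative. If $y>2/3$, that term is at least $-1.2N\delta^2wx$, and $x=o(\delta^2)$ gives $R=(1+o(1))\delta^2$. In both cases,
$$\dot w\ge\tfrac12N\delta^2wx+\tfrac17\zeta N\delta^2\varepsilon-O(\varepsilon^2w). \tag{11}$$

The quantity $xy^2$ cannot reach $1.2N\delta^2$. At a first such time we would have $x\ge N\delta^2\gg\varepsilon$, so (11) would give $\dot w>0$. Equation (9) would give $\dot x<0$, since $P^2=o(xy^2)$. Then $xy^2$ would be strictly decreasing, a contradiction. Thus (11) holds whenever $x\ge0$.

*Step 2: the case $\zeta=1$.* If $x<0$, the terms containing $x$ in (10) are $o(N\delta^2\varepsilon)$. Together with (11), this shows that
$$\dot w\ge N\delta^2\varepsilon/8=\Lambda\varepsilon^2/8$$
until $w$ reaches $1$.

When $x\le0$, equation (9) gives $\dot x\ge NR(3u^2-\varepsilon u)$. This is positive for $w\ge\varepsilon$, and it is always at least $-NR\varepsilon^2/12$. The flow spends time at most $8/(N\delta^2)$ with $w\le\varepsilon$. Hence $x\ge-\varepsilon^2$. Before time $T_1/2$, either $w=1$ or $x=\delta^2/2$.

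*Step 3: the case $\zeta=0$.* Equation (9) gives $\dot x>0$ at $x=0$, so $x\ge0$. By (11), $w\ge(1-o(1))\varepsilon$, and therefore $U+\varepsilon^2\le3U$. Whenever $x\le N\delta^2/20$,
$$\dot x\ge4U\big(N\delta^2/3-3x-O(\varepsilon^2)\big)\ge\varepsilon^2N\delta^2/2.$$
As $\varepsilon^2T_1=o(1)$, we get $x(t)\ge\varepsilon^2N\delta^2t/2$. Integrating (11) gives
$$\log\big(w(t)/\varepsilon\big)\ge\Lambda^2\varepsilon^4t^2/8-o(1).$$
Under the hypothesis of Theorem 2, the right side at $t=T_1/2$ is at least $(C/128)\log k-o(1)$. This exceeds $\log(1/\varepsilon)$, because $\varepsilon\ge1/k$. Again, either $w=1$ or $x=\delta^2/2$ before time $T_1/2$.

*Step 4: after $w$ reaches $1$.* While $|y|\le\sqrt N/2$, we have $xy^2\le N\delta^2/8$. Equations (9) and (10) give
$$\dot x\ge N\delta^2/2,\qquad \dot y=-(4+o(1))x^2y+O\big(N\delta^2(|x|+\varepsilon)\big).$$
Thus $|y|$ grows more slowly than $x$, and $|y|\le x+\varepsilon^2$. If $|y|$ reached $\sqrt N/2$, we would have $x\ge\sqrt N/3\ge\varepsilon$ and $x^2|y|\ge xN/6$. This dominates the error term and makes $|y|$ decrease, a contradiction. So $x$ reaches $\delta^2/2$ within an additional time $2/N<T_1/2$.

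*Step 5: the state at exit.* At the first time $t_1$ with $x=\delta^2/2$, we have $\dot x\ge0$. Dividing (9) by $4U$ gives $xy^2\le(1+o(1))NR$. Hence $y^2=O(N)$, $R=(\frac12+o(1))\delta^2$ and $P^2\le(\frac14+o(1))N\delta^4$. The claims follow. ∎

### C.3 The subspace is learned

**Lemma 6.** At time $t_2=t_1+\varepsilon^{-5/2}$ we have $w>b>0$, $a^2\ge0.9$, and
$$0\le z\le\delta\exp(-0.9k^{1/3}),\qquad 2F\le\varepsilon^2(1-\delta^2).$$

*Proof.* Follow the flow from $t_1$ while $t\le t_2$ and
$$G\le0.28N\delta^4,\qquad 0.9\delta^2\le D\le2.1\delta^2,\qquad |y|\le0.1. \tag{12}$$
These conditions give $|R|\le0.75\delta^2$. The identity $w^2x=D-R-\zeta\varepsilon u/2$ then gives $\delta^2/10\le x\le4\delta^2$. The bound on $UP^2$ improves the last condition to $|y|=O(\sqrt N)$. In particular, $b$ and $w$ remain $1+o(1)$.

In the coordinates $(x,y)$,
$$\partial_xG=(1+o(1))yP-(1+o(1))NR,\qquad \partial_yG=(1+o(1))xP+O(\delta^2N|R|).$$
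Let $\Gamma=\|\nabla_{b,w}G\|$. These identities give $N|R|\lesssim\Gamma+\sqrt N|P|$ and $\delta^2|P|\lesssim\Gamma+\delta^2N|R|$. Combining them and using (7),
$$\delta^2|P|+\delta^2N|R|\lesssim\Gamma,\qquad G\lesssim\Gamma^2(\delta^{-4}+N^{-1})=o(\Gamma^2/\varepsilon).$$

We also have $\nabla_{b,w}(F-G)=O(\varepsilon^2)$ and $\dot D=O(\varepsilon^2\delta^2)$. Therefore
$$\dot G=-\langle\nabla_{b,w}G,\nabla_{b,w}F\rangle+NR\dot D\le-\Gamma^2+O(\varepsilon^2\Gamma)\le-2\varepsilon G+O(\varepsilon^4).$$
It follows that
$$G(t)\le G(t_1)e^{-2\varepsilon(t-t_1)}+O(\varepsilon^3),\qquad |R(t)|\le\delta^2e^{-\varepsilon(t-t_1)}+O(\varepsilon\delta).$$

By (8), $\frac d{dt}(D+z^2)=-4\varepsilon^2a^2R$. The total change in $D+z^2$ is thus $O(\varepsilon\delta^2+\sqrt\varepsilon\,\delta)=o(\delta^2)$. Since $z$ decreases, $D$ stays between $(1-o(1))\delta^2$ and $(2+o(1))\delta^2$. All inequalities in (12) remain strict, so they hold up to $t_2$.

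The bound on $z$ now follows from (8) and $\varepsilon^{-1/2}\ge k^{1/3}$. At $t_2$ we have $G=O(\varepsilon^3)$ and $D=(2+o(1))\delta^2$. Consequently,
$$P=O(\varepsilon^{3/2}),\qquad x=(2+o(1))\delta^2,\qquad y=o(\delta^2),\qquad U=1-(2+o(1))\delta^2 .$$
Thus $w>b$. Finally, (7) gives
$$2F=\varepsilon^2U^2+O(\varepsilon^3+N\varepsilon^2+Nz^2)=\varepsilon^2\big(1-(4+o(1))\delta^2\big).\qquad∎$$

### C.4 The subspace is forgotten

**Lemma 7.** The flow has a limit point in $\mathcal M$.

*Proof.* *Step 1: the barrier.* Suppose that $b^2=w^2=q$, and put $\psi=q(1-q)$. Then
$$2F\ge q^2(1-q)^4+\varepsilon^2(1-2\psi)^2.$$
If $\psi\le0$, this is at least $\varepsilon^2$. If $\psi>0$, it is at least
$$\psi^4+\varepsilon^2(1-4\psi)\ge\varepsilon^2(1-3\varepsilon^{2/3}).$$
By (7), $\varepsilon^{2/3}\ll\delta^2$. Lemma 6 and monotonicity of $F$ therefore give $w>|b|$ at all times after $t_2$.

*Step 2: boundedness.* The inequality $2F<\varepsilon^2$ gives
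$$|P+U|<1,\qquad |u|\,|P+\varepsilon^2|<\varepsilon,\qquad |R|<K^{-1/2}. \tag{13}$$
The first two bounds force $U<3$, so $b^2+w^2=1+U-P\le8$. The third then bounds $a$, and $z$ is decreasing. The flow is bounded, so it has a critical limit point. This point satisfies $w>|b|$ and (13).

*Step 3: the critical points.* At this point, the equations $\dot b=\dot w=0$ in (8) give
$$(w^2-b^2)H_P+w^2NR=0, \tag{14}$$
$$2uH_U+NR\Big(\frac{2ux}{w^2-b^2}-\frac{\zeta\varepsilon}2\Big)=0. \tag{15}$$
Here (14) comes from $b\dot b-w\dot w=0$, and (15) follows by eliminating $H_P$ from $\dot b=0$.

If $a\ne0$, then (8) gives $z=R=0$. Equations (14) and (15) give $u=P=0$, so $b=0$ and $w=1$. But then $R=-a^2\ne0$. Hence $a=0$, and
$$R=P+b^2-\zeta\varepsilon u/2. \tag{16}$$
By (13), $P=-b^2+o(1)$ and $b^2|P+\varepsilon^2|<\varepsilon$. Thus $b=o(1)$, $P=o(1)$ and $w=1+o(1)$.

Suppose that $|u|\ge3\varepsilon$. If $R\le0$, then (16) gives $P\le-U/2$. This makes $H_P\le-U^2/2+2\varepsilon^2U<0$, contradicting (14). If $R>0$, then $u$ times the left side of (15) is positive, which is also a contradiction.

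So $|u|<3\varepsilon$. Equations (14) and (16) now give
$$N|R|\le|H_P|\lesssim\varepsilon^2(|R|+\varepsilon|u|),$$
and hence $N|R|\lesssim\varepsilon^3|u|$. By (15), $|u|H_U\lesssim\varepsilon^4|u|$. Since $H_U\ge K\varepsilon^4/4$, we get $u=0$, and then $R=P=0$. The limit point has $a=b=0$ and $w=1$, so it lies in $\mathcal M$. ∎

### C.5 Proof of Theorems 1 and 2

Fix $C$ large enough for Lemmas 5–7. At some finite time $T\ge t_2$, the flow lies in an open neighborhood supplied by Lemma 3.

Gradient descent is Euler's method for a smooth vector field. As $\tau\to0$ and its initial point approaches that of the flow, it converges to the flow uniformly on $[0,T]$. This holds in the full parameter space. For all nearby initial points and all small $\tau$, Lemma 6 therefore gives property 1 of Definition 2, and Lemma 3 gives property 2.

These trajectories stay in a fixed compact set. For small $\tau$, every matrix $I-\tau M_t$ is thus invertible, and (3) preserves the rank of $Z_t$. Lemma 4 gives property 3.

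Finally, replace the initial entries $(X_{00},Z_{00})=(1,0)$ by $(\cos\varphi,\sin\varphi)$, with $\varphi>0$ small. The new point lies in the same neighborhood and has the same head. It satisfies $B^\top B=I$, $\operatorname{rank}Z=k$ and $\operatorname{dist}_0=\delta$. Returning to the original units proves both theorems. ∎

## Appendix D. Proof of Theorem 3

Constants in this appendix depend only on $\kappa_*$ and $c_*$. Put $\mu=\alpha\mu_*$ and $\ell=\sqrt k\,\varepsilon$, so that $\|\theta\|\lesssim\ell\le c$. Define
$$Y=ZX^{-1},\qquad \lambda=k\varepsilon\|Y\|^2,\qquad \nu=\|\Delta w\|,$$
$$\rho=\|\Delta\|_F+\|w\|^2,\qquad \Phi=\tfrac12\|w\|^2+\tfrac14\|\Delta\|_F^2 .$$
Note that $\operatorname{dist}^2=\|Y\|^2/(1+\|Y\|^2)$. Our inductive hypothesis is that $X$ is invertible and
$$\rho\le c_1,\qquad \lambda\le c_1,\qquad \|Y\|^2\le20. \tag{17}$$
We first choose $c_1$ small, and then choose $c$ much smaller.

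Write the polar decomposition $B=Q(I-\Delta)^{1/2}$, and set
$$\phi=Q^\top\theta,\quad \theta_\perp=(I-QQ^\top)\theta,\quad T=\Delta+ww^\top,\quad S^2=\nu^2+\|T\phi\|_{L^2}^2 .$$
Under (17), we have $\frac{\mu^2}{21}I\preceq\mathbb E[\phi\phi^\top]\preceq\varepsilon^2I$. Also, $\|\theta_\perp\|^2\lesssim\varepsilon\lambda$ for every task.

Since $\|w\|^3\le\|T\|\|w\|+\nu$, either $\|w\|^2\le2\|T\|$ or $\|w\|^3\le2\nu$. In the second case, $\varepsilon\|w\|^2\le\|w\|^3+\varepsilon^3\le2\nu+\varepsilon^3$. In both cases,
$$\varepsilon\rho\lesssim S+\varepsilon^3. \tag{18}$$

**Lemma 8 (Head and normalization).** Under (17), we have $\|p\|_{L^2}\lesssim S+\varepsilon(\ell+\lambda)$ and
$$\Phi_{t+1}\le\Phi_t-\tau S^2/8+O\big(\tau\varepsilon^2(\ell^2+\lambda)\big).$$

*Proof.* Let $\omega=w^\top\Delta w$ and $\bar u=(I-\Delta)^{1/2}w$. Equation (1) gives
$$(I-QQ^\top)v=-(1-s)\theta_\perp,\qquad Q^\top v=\Delta w-T\phi+\xi,$$
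where $s=\omega+\bar u^\top\phi$ and
$$\xi=\big[(I-\Delta)^{1/2}(I-ww^\top)-I\big]\Delta w+\omega\phi-(\bar u\bar u^\top-ww^\top)\phi+(\bar u^\top\phi)\phi .$$
The four terms have $L^2$ norms $O(\rho\nu)$, $O(\ell\nu)$, $O(\varepsilon\rho^2)$ and $O(\varepsilon\ell)$. By (18),
$$\|\xi\|_{L^2}\lesssim(\rho+\ell)S+\varepsilon\ell. \tag{19}$$

Let a prime denote the derivative in the direction $\nabla\Phi=(-B\Delta,w)$. Then $Q'=0$, $w'=w$ and $\Delta'=2\Delta-2\Delta^2$. Hence
$$(\Delta w)'=3\Delta w-2\Delta^2w,\qquad T'=2T-2\Delta^2,\qquad |\omega'|\lesssim\nu.$$
The derivative of each term of $\xi$ obeys the same bound as the term itself. Thus $(Q^\top v)'=3\Delta w-2T\phi+\tilde\xi$, where $\tilde\xi$ also satisfies (19).

The condition on the mean gives $|\mathbb Ef|\le\frac12\|f\|_{L^2}$ for every linear functional $f$ of $\theta$. Applying it to each coordinate of $T\phi$ yields
$$\mathbb E\langle\Delta w-T\phi,\ 3\Delta w-2T\phi\rangle\ge3\nu^2+2\|T\phi\|_{L^2}^2-\tfrac52\nu\|T\phi\|_{L^2}\ge\tfrac34S^2 .$$
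The remaining part of $F$ is $\frac12\mathbb E[(1-s)^2\|\theta_\perp\|^2]$. Its derivative is $O((\nu+\varepsilon)\varepsilon\lambda)$, because $\|s'\|_{L^2}\lesssim\nu+\varepsilon$. By (19) and Young's inequality,
$$\langle\nabla F,\nabla\Phi\rangle\ge S^2/4-O\big(\varepsilon^2(\ell^2+\lambda)\big).$$

For every task, $\|p\|\lesssim\|Q^\top v\|+\|\theta_\perp\|^2$. This proves the bound on $p$. It also bounds every term of the gradients in Lemma 1 by $O(S+\varepsilon(\ell+\lambda))$, except for $\mathbb E[(1-s)\theta_\perp h^\top]$. Since $\mathbb E[\theta\theta^\top]\preceq\varepsilon^2I$, that term has Frobenius norm at most
$$\varepsilon\|(1-s)h\|_{L^2}\lesssim\varepsilon(\nu+\ell).$$
Therefore $\|\nabla F\|^2\lesssim S^2+\varepsilon^2(\ell^2+\lambda)$. The Hessian of $\Phi$ is bounded along the step, so Taylor's theorem and $\tau\le c$ finish the proof. ∎

**Lemma 9 (Contraction).** Under (17), the matrix $X_{t+1}$ is invertible and
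$$\|Y_{t+1}\|^2\le\|Y_t\|^2\exp\big(-\tau\mu^2+O(\tau\nu^2)\big).$$

*Proof.* We have $h=B^\top\theta+(I-ww^\top)\Delta w-(u^\top\theta)w$ and $|s|\lesssim\rho+\ell$. Also $S\lesssim\nu+\varepsilon\rho$. For every unit vector $q$, Lemma 8 then gives
$$\big\|q^\top\big((1-s)h-p-B^\top\theta\big)\big\|_{L^2}\lesssim\nu+\varepsilon(\rho+\ell+\lambda).$$
Let $\Sigma=\alpha^2\mathbb E[w_*w_*^\top]$. By the Cauchy–Schwarz inequality,
$$\|J-\Sigma X\|\lesssim\varepsilon\nu+\varepsilon^2(\rho+\ell+\lambda).$$

Moreover, $\|M\|\lesssim\rho+\ell$ and $\|X^{-1}\|\lesssim1$. So the same bound holds for $\|\Xi-\Sigma\|$, where $\Xi=J(I-\tau M)^{-1}X^{-1}$. Young's inequality gives
$$\sigma_{\min}(I+\tau\Xi)\ge1+\tau\big(\tfrac34\mu^2-O(\nu^2)\big).$$
By (3), $X_{t+1}=(I+\tau\Xi)X_t(I-\tau M)$ and $Y_{t+1}=Y_t(I+\tau\Xi)^{-1}$. Both claims follow. ∎

**Completing the induction.** Let $V=\Phi+C_1\lambda$. Lemma 9 gives
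$$\lambda_{t+1}-\lambda_t\le\tau\lambda_t\big(-\mu^2/2+O(\nu_t^2)\big).$$
Choose $C_1$ so that the negative term absorbs the $O(\tau\varepsilon^2\lambda)$ error of Lemma 8, with $\tau\varepsilon^2\lambda$ to spare. Then decrease $c_1$ so that the positive term contributes at most $\tau\nu_t^2/16$ to $V$. By (18), $\varepsilon^2V^2\lesssim S^2+\varepsilon^2\lambda+\varepsilon^6$. Hence, for some constants $c_2,C_2>0$,
$$V_{t+1}\le V_t-\tau\nu_t^2/32-c_2\tau\varepsilon^2V_t^2+C_2\tau\varepsilon^2\ell^2. \tag{20}$$

Initially $V_0=O(c)$ and $\|Y_0\|^2\le10\operatorname{dist}_0^2\le9$. Suppose that (17) holds at all times before $t$. By (20), $V$ can increase only when $V=O(\ell)$, so $V_t\le V_0+O(\ell)=O(c)$. Summing (20) also gives
$$\tau\sum_{j<t}\nu_j^2\lesssim V_0+\tau\varepsilon^2\ell^2t.$$
For small $c$, Lemma 9 therefore yields
$$\|Y_t\|^2\le2\|Y_0\|^2e^{-\tau\mu^2t/2}\le18.$$
Since $\rho_t\lesssim\sqrt{V_t}$ and $\lambda_t\lesssim V_t$, hypothesis (17) holds at time $t$. It thus holds at all times, and
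$$\operatorname{dist}_t\le\|Y_t\|\le\sqrt{20}\,\operatorname{dist}_0\,e^{-\tau\mu^2t/4}.$$
The identity $\tau\mu^2=\beta\alpha\mu_*^2$ completes the proof. ∎
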